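# One Rate Allocation for All Degrees of Fairness over a Polymatroid with Box Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Algorithms for weighted θ-fair rate allocation in a multi-access Gaussian channel take the fairness parameter θ as given. This paper asks how much is lost if one allocation has to serve all values of θ, with welfare measured by the weighted power mean. For polymatroids with box constraints, we determine the worst-case loss up to absolute constants, jointly in the number $n$ of users, the ratio $W$ of their weights, and the range of θ. When θ ranges over all positive values, the loss is a factor $\Theta(\sqrt{\ln n})$ for $W=n^c$ with fixed $c>0$, and is exactly the harmonic number $H_n$ for unrestricted weights. For $\theta\ge1$ the guarantee holds for the rate of every individual user. The lower bounds already hold in Gaussian channels. For a generalized symmetric polymatroid, an allocation meeting the general upper bound can be computed in polynomial time.**

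## I. Introduction

Consider a set $E$ of users transmitting to a base station over a Gaussian channel, with signal to noise ratios $p_j>0$. The capacity region is the polymatroid of the rank function $r(S)=\ln(1+\sum_{j\in S}p_j)$ [19]. Minimum rates $a$ and maximum rates $b$ cut it down to

$$\Omega':=\Big\{x\in\mathbb R_+^E:\ a\le x\le b,\ \ \sum_{j\in S}x_j\le r(S)\ \ \forall S\subseteq E\Big\}.$$

We allow $r$ to be any polymatroidal rank function, and assume only that $\Omega'$ contains a positive vector. Each user has a weight $w_j>0$. For $\theta>0$, the *θ-fair allocation* [13] is the maximizer over $\Omega'$ of the weighted power mean

$$M_\theta(x)=\Big(\frac{\sum_j w_jx_j^{1-\theta}}{\sum_jw_j}\Big)^{1/(1-\theta)},$$

which is read as the weighted geometric mean at $\theta=1$. This is the usual θ-fair utility expressed in units of rate. Wan, Wang, Yuan, Zhang and Mao [20] compute the θ-fair allocation in quadratic time when $r$ is *generalized symmetric*, that is, an increasing strictly concave function of $\sum_{j\in S}p_j$.

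Their algorithm takes θ as input, but nothing in the channel determines θ. Its limiting values give the weighted sum rate and max-min fairness, and the parties sharing a channel may well prefer different values in between. We therefore ask how well a single allocation can serve all of them.

Let $I\subseteq(0,\infty)$ be an interval of positive length. Call $y\in\Omega'$ *$C$-universal* on $I$ if

$$C\cdot M_\theta(y)\ge\max_{x\in\Omega'}M_\theta(x)\qquad\forall\theta\in I.$$

The *price of universality* $\rho(n,W,I)$ is the least $C$ for which every instance with at most $n$ users and $\max_jw_j\le W\min_jw_j$ has a $C$-universal allocation.

For equal weights the price is 1, because all θ-fair allocations over a polymatroid coincide [5]; see [18] for the Gaussian channel. This fails once the weights differ.

Simultaneous approximation has mostly been studied for unweighted objectives [2], [7], [8], [11]. On convex regions, Goel and Meyerson [7] obtain a factor logarithmic in the spread between the best average rate and the best minimum rate. Kim et al. [10] cover all unweighted power means by a portfolio whose size is logarithmic in the range of the rewards. Marašević, Stein and Zussman [12] quantify how close weighted θ-fair allocations are to their limits at extreme θ. On a single shared link and for $\theta>1$, the problem amounts to finding one code for all exponents in Campbell's criterion [3], and Arikan's inequality [1] gives the factor $H_n=\sum_{k\le n}1/k$. For weighted objectives on a polymatroid, we know of no earlier sublogarithmic guarantee and no tight bound.

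This paper determines the price in all three parameters. For $n\ge2$ and $1<W<\infty$, put

$$A=\ln n,\qquad B=\ln W,\qquad \Lambda=\int_I\frac{d\theta}{(1+\theta)(1/A+\theta/B)},\qquad \mu=\min\{A,B,\sqrt\Lambda\}. \tag{1}$$

We prove that, with absolute constants,

$$\rho(n,W,I)=\Theta(1+\mu). \tag{2}$$

For $I=(0,\infty)$ the integral is $\Lambda=AB\ln(A/B)/(A-B)$, read as $A$ when $A=B$. The price is then, up to constants, symmetric in $n$ and $W$. The table lists some special cases. The exact value in its last row has a separate proof.

| Users | Weight ratio | Range of θ | Price |
|---|---|---|---|
| $n$ | $n^c$, fixed $c>0$ | $(0,\infty)$ | $\Theta(\sqrt{\ln n})$ |
| any | $W$ | $(0,\infty)$ | $\Theta(1+\ln W)$ |
| $n$ | any | $(0,1]$ | $\Theta(\sqrt{\ln n})$ |
| $n$ | any | $[\theta_1,\theta_2]$ | $\Theta\Big(1+\min\Big\{\ln n,\sqrt{\ln n\cdot\ln\frac{1+\theta_2}{1+\theta_1}}\Big\}\Big)$ |
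| $n$ | any | $(0,\infty)$ | exactly $H_n$ |

The allocation behind (2) meets the box constraints exactly. For every $\theta\in I$ with $\theta\ge1$, it gives each user an $\Omega(1/(1+\mu))$ fraction of that user's θ-fair rate. The bounds do not extend to all convex regions: on time-sharing regions with unrestricted weights, the price is $n$ on every $I$.

Our construction scales down a coordinatewise maximum of allocations. This idea comes from universal coding, where it is due to Shtarkov [17] and its cost is related to Fisher information [15]. Here the maximum has to satisfy exponentially many constraints. We bound it on each subset of users by an entropy potential, after rounding the weights in a way that depends on θ but not on the subset.

We use the following notation. For $x\in\mathbb R^E$ and $S\subseteq E$, we write $x(S)=\sum_{j\in S}x_j$ and $\operatorname{osc}(x)=\max_jx_j-\min_jx_j$. The unit vectors are $\chi_j$, and $[k]=\{1,\dots,k\}$. The coordinatewise maximum of two vectors is $x\vee y$. Suprema and floors of vectors are also coordinatewise. The entropy of $x\ge 0$ is $\operatorname{Ent}(x)=-\sum_jx_j\ln x_j$. Users are numbered so that $w_1\ge w_2\ge\cdots$, and

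$$\omega_j=\ln(w_1/w_j)\in[0,B],\qquad \tau=1/\theta,\qquad J=\{1/\theta:\theta\in I\}.$$

## II. Fundamentals of Fair Bases

This section collects the properties of polymatroids that we need. Background can be found in [6].

A *subbase* of a rank function $g$ is a vector $x\ge0$ with $x(S)\le g(S)$ for all $S$. A set is *tight* if equality holds, and $x$ is a *base* if $E$ is tight. Every subbase is dominated by a base. Bases have the symmetric exchange property [14]: if $x,y$ are bases and $x_i<y_i$, then there are $j$ with $x_j>y_j$ and $\varepsilon>0$ such that $x+\varepsilon(\chi_i-\chi_j)$ and $y-\varepsilon(\chi_i-\chi_j)$ are bases.

From now on $g$ is the bi-truncated rank function

$$g(S)=\min_{T\subseteq E}\{r(T)+b(S\setminus T)-a(T\setminus S)\}. \tag{3}$$

Its bases are exactly the maximal vectors of $\Omega'$ [6], [20, Lemma 2.7]. In particular $g(\{j\})>0$ for every $j$. The next lemma is all that we need about the box.

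**Lemma 2.1:** If $V\ge0$ and $V(S)\le Cg(S)$ for all $S$, then $a\vee(V/C)\in\Omega'$.

*Proof.* Some base $x$ dominates $V/C$. Since $x\in\Omega'$ and $a\le a\vee(V/C)\le x$, the claim follows. ■

### A. Bases Defined by Costs

Let $c\in\mathbb R^E$ be a vector of *costs*. By Fujishige's theorem [5], there is a unique base $x$ for which every *level set* $\{j:x_je^{c_j}\le t\}$ is tight. We denote it by $x(c)$. It is positive, since the level set with $t=0$ is tight. It does not change when a constant is added to all costs. For nonempty $S\subseteq E$, let $x(c;S)\in\mathbb R^S$ be the corresponding base of the restriction of $g$ to $S$. The following facts are standard.

**Lemma 2.2:** Let $x=x(c)$.

1) If $x+\varepsilon(\chi_i-\chi_j)$ is a base for some $\varepsilon>0$, then $x_ie^{c_i}\ge x_je^{c_j}$.
2) For every non-increasing function $\psi$ and every base $v$, we have $\sum_j\psi(x_je^{c_j})(v_j-x_j)\le0$.
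3) $x$ maximizes $\operatorname{Ent}(v)-c\cdot v$ over all bases $v$.
4) For every $\theta>0$, $x$ is the θ-fair allocation for the weights $e^{-\theta c_j}$.

*Proof.* (1) Otherwise some tight level set contains $i$ but not $j$, and the shift violates its constraint.

(2) The vector $(\psi(x_je^{c_j}))_j$ is a constant vector plus a non-negative combination of indicators of level sets. Now use $v(E)=x(E)$, and $v(Z)\le x(Z)$ for tight $Z$.

(3), (4) Apply (2) with $\psi(t)=-1-\ln t$ and with $\psi(t)=t^{-\theta}$. These are the first-order optimality conditions of the two concave problems. ■

Thus the θ-fair allocation for the weights $w$ is $x(\tau\omega)$. Adding the optimality inequalities in (3) for two cost vectors gives

$$(c'-c)\cdot\big(x(c')-x(c)\big)\le0. \tag{4}$$

### B. Changing Costs and Removing Users

**Lemma 2.3:** Let $x=x(c)$ and $x'=x(c+d)$. For every user $i$,

$$e^{\min_jd_j-d_i}\le x'_i/x_i\le e^{\max_jd_j-d_i}.$$

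*Proof.* By symmetry it suffices to prove the upper bound, and we may assume $x_i<x_i'$. Symmetric exchange and Lemma 2.2(1) give $j$ with $x_j>x'_j$ such that

$$x_ie^{c_i}\ge x_je^{c_j},\qquad x_i'e^{c_i+d_i}\le x'_je^{c_j+d_j}.$$

Dividing yields $x_i'/x_i\le e^{d_j-d_i}x_j'/x_j<e^{d_j-d_i}$. ■

The next lemma is the known population monotonicity of egalitarian allocations [4], [9].

**Lemma 2.4:** For $i\in S\subseteq E$, we have $x_i(c)\le x_i(c;S)$.

*Proof.* Let $x=x(c)$, and extend $x(c;S)$ to a base $y$ of $g$. Suppose $y_i<x_i$. Symmetric exchange gives $j$ with $y_j>x_j$ such that $y+\varepsilon(\chi_i-\chi_j)$ and $x+\varepsilon(\chi_j-\chi_i)$ are bases. Since $S$ is tight for $y$, we have $j\in S$. Apply Lemma 2.2(1) to $x(c;S)$ and to $x$:

$$y_ie^{c_i}\ge y_je^{c_j}>x_je^{c_j}\ge x_ie^{c_i}.$$

This contradicts $y_i<x_i$. ■

The last lemma of this section measures how much rounding of the costs can be afforded.

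**Lemma 2.5:** Suppose $\operatorname{osc}(c-\tau\omega)\le k(1+\tau)$, and let $\theta=1/\tau$. Then $M_\theta(x(c))\ge e^{-2k}M_\theta(x(\tau\omega))$. If $\theta\ge1$, then moreover $x(c)\ge e^{-2k}x(\tau\omega)$.

*Proof.* For $\theta\ge1$ the oscillation is at most $2k$, and Lemma 2.3 applies.

Let $\theta<1$, $z=x(c)$ and $x=x(\tau\omega)$. By Lemma 2.2(2),

$$\sum_je^{-\theta c_j}z_j^{-\theta}x_j\le\sum_je^{-\theta c_j}z_j^{1-\theta}.$$

The ratios $e^{-\theta c_j}/w_j$ lie within a factor $e^{k(1+\theta)}\le e^{2k}$ of one another. Also $\nabla M_\theta(z)$ is a positive multiple of $(w_jz_j^{-\theta})_j$. Hence $\nabla M_\theta(z)\cdot x\le e^{2k}\nabla M_\theta(z)\cdot z$. Since $M_\theta$ is concave and homogeneous of degree one,

$$M_\theta(x)\le\nabla M_\theta(z)\cdot x\le e^{2k}\,\nabla M_\theta(z)\cdot z=e^{2k}M_\theta(z).\qquad■$$

## III. A Harmonic Bound

In this section we give an allocation that depends only on the order of the weights. Let

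$$u_j=x_j(0;[j])$$

be the max-min fair rate of user $j$ in the restriction of $g$ to the first $j$ users. Sums of such incremental shares also appear in the theory of cost sharing [16].

**Theorem 3.1:** We have $x(\tau\omega)\le u$ for all $\tau\ge 0$, and $u(S)\le H_{|S|}\,g(S)$ for all nonempty $S$. Consequently $a\vee(u/H_n)$ is feasible and gives every user at least a $1/H_n$ fraction of its θ-fair rate, for every $\theta>0$.

*Proof.* User $j$ has the largest cost in $[j]$. By Lemmas 2.4 and 2.3,

$$x_j(\tau\omega)\le x_j(\tau\omega;[j])\le x_j(0;[j])=u_j.$$

We claim that $t|T|\le g(T)$ whenever $T\neq\emptyset$ and $u_i\ge t$ for all $i\in T$. The proof is by induction on $|T|$. Let $j$ be the last user of $T$, and let $z=x(0;T)$. As $T\subseteq[j]$, Lemma 2.4 gives $z_j\ge u_j\ge t$. So $Z=\{i\in T:z_i<t\}$ is a proper subset of $T$. It is a level set, and hence tight. If $Z$ were nonempty, then $g(Z)=z(Z)<t|Z|$, contrary to the induction hypothesis. Thus $Z=\emptyset$ and $g(T)=z(T)\ge t|T|$.

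By the claim, the $k$-th largest entry of $u$ on $S$ is at most $g(S)/k$. Sum over $k$ and apply Lemma 2.1. ■

## IV. A Square-Root Law

This section proves the upper bound in (2). For a suitable family of cost vectors $c$, we bound the *envelope* $V=\sup_cx(c)$ on every set of users.

Throughout the section, fix a nonempty set $S$, and rescale the rates so that $g(S)=1$. The cost vectors that we choose will not depend on $S$. By Lemma 2.4, it suffices to bound the envelope of the probability vectors $x(c;S)$. Inner products are taken over $S$.

For any family $z(t)$ of probability vectors on $S$ indexed by an interval,

$$\sum_{j\in S}\sup_tz_j(t)\le1+\sup_{t_0<\dots<t_N}\sum_{k<N}\tfrac12\|z(t_{k+1})-z(t_k)\|_1. \tag{5}$$

Indeed, choose one parameter for each user and sort the chosen parameters. Each coordinate is at most its first value plus its subsequent increases. At each step the increases add up to half the $\ell_1$ distance.

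### A. An Entropy Potential

For $\tau\ge0$, define

$$m(\tau)=\omega\cdot x(\tau\omega;S),\qquad h(\tau)=\operatorname{Ent}(x(\tau\omega;S)),\qquad \Phi(\tau)=\frac{m(\tau)}B+\frac{h(\tau)}A.$$

Then $0\le m\le B$, $0\le h\le A$ and $0\le\Phi\le2$.

**Lemma 4.1:** The functions $m$, $h$ and $\Phi$ are non-increasing. For $\tau<\tau'$,

$$\tau\big(m(\tau)-m(\tau')\big)\le h(\tau)-h(\tau'),\qquad \Big(\frac1B+\frac\tau A\Big)\big(m(\tau)-m(\tau')\big)\le\Phi(\tau)-\Phi(\tau').$$

*Proof.* The function $m$ is non-increasing by (4). The first inequality is Lemma 2.2(3) for the cost $\tau\omega$. The other statements follow from these two. ■

This already gives a square-root bound, with a small constant and without any rounding.

**Theorem 4.2:** For $0<\theta_1<\theta_2<\infty$ and arbitrary weights, let $C=1+\frac12\sqrt{\ln n\cdot\ln(\theta_2/\theta_1)}$. Some feasible allocation gives every user at least a $1/C$ fraction of its θ-fair rate, for every $\theta\in[\theta_1,\theta_2]$.

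*Proof.* Let $0<\tau<\tau'$, $z=x(\tau\omega;S)$ and $z'=x(\tau'\omega;S)$. Apply Lemma 2.2(2) with $\psi=-\ln$ to both vectors and add. Together with Pinsker's inequality and Lemma 4.1, this gives

$$\|z'-z\|_1^2\le\sum_j(z'_j-z_j)\ln\frac{z_j'}{z_j}\le(\tau'-\tau)\big(m(\tau)-m(\tau')\big)\le\Big(\frac{\tau'}\tau-1\Big)\big(h(\tau)-h(\tau')\big).$$

By the Cauchy–Schwarz inequality, for any partition $(\tau_k)$ of $[1/\theta_2,1/\theta_1]$, the sum in (5) is at most

$$\tfrac12\Big(A\sum_k(\tau_{k+1}/\tau_k-1)\Big)^{1/2}.$$

Refining the partition does not decrease the sum in (5), and makes this bound tend to $C-1$. Lemma 2.1 completes the proof. ■

The bound of Theorem 4.2 diverges as $\theta_1\to0$. To obtain (2), we use the tolerance provided by Lemma 2.5.

### B. Rounding the Costs

When the costs move in an integer direction, every transfer of rate can be charged to a linear function.

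**Lemma 4.3:** Let $c\in\mathbb R^E$, $\kappa\in\mathbb Z^E$, $L\ge0$ and $V=\sup_{0\le t\le L}x(c+t\kappa)$. Then

$$V(S)\le1+\kappa\cdot\big(x(c;S)-x(c+L\kappa;S)\big).$$

*Proof.* Let $z(t)=x(c+t\kappa;S)$. By Lemma 2.4 and (5), it suffices to show that

$$\tfrac12\|z(t')-z(t)\|_1\le\kappa\cdot\big(z(t)-z(t')\big)\qquad\text{for }t<t'. \tag{6}$$

Up to a constant vector, $\kappa$ is a sum of indicators of sets $\{j\in S:\kappa_j\ge k\}$ with integer $k$. Raise the costs by $t'-t$ on these sets, one set at a time.

By Lemma 2.3, in one such step no user inside the set gains and no user outside it loses. So the step moves some total amount $\nu$ of rate from users with $\kappa_j\ge k$ to users with $\kappa_j\le k-1$. Its $\ell_1$ length is $2\nu$, and it lowers the inner product with $\kappa$ by at least $\nu$. The triangle inequality now gives (6). ■

We use two roundings. The first handles a bounded interval, which we call a *cell*.

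**Lemma 4.4:** Let $\tau\ge0$, $\delta>0$, $D=(1+\tau)/\delta$ and $\kappa=\lfloor\omega/D\rfloor$. For $\sigma\in[\tau,\tau+\delta]$, put

$$c(\sigma)=\tau\omega+(\sigma-\tau)D\kappa.$$

Then $\operatorname{osc}(c(\sigma)-\sigma\omega)\le1+\sigma$, and the envelope $V$ of the vectors $x(c(\sigma))$ satisfies

$$V(S)\le3+\frac{m(\tau)-m(\tau+2\delta)}D.$$

*Proof.* The entries of $\sigma\omega-c(\sigma)=(\sigma-\tau)(\omega-D\kappa)$ lie in $[0,\delta D]=[0,1+\tau]$. This proves the first claim.

Let $z=x(c(\tau+\delta);S)$. Since $\omega_j/D-1\le\kappa_j\le\omega_j/D$, Lemma 4.3 gives

$$V(S)\le2+\frac{m(\tau)-\omega\cdot z}D.$$

To bound $\omega\cdot z$ from below, compare $z$ with $z'=x((\tau+2\delta)\omega;S)$. Their costs differ by $\delta\omega+\eta$, where the entries of $\eta$ lie in $[0,\delta D]$. By (4),

$$\delta\,\omega\cdot(z'-z)\le\eta\cdot(z-z')\le\delta D.$$

Hence $\omega\cdot z\ge m(\tau+2\delta)-D$, and the lemma follows. ■

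The second rounding handles a half-line.

**Lemma 4.5:** Let $\tau\ge0$ and $\kappa=\lfloor\omega\rfloor$. For $\sigma\ge\tau$, put $c(\sigma)=\sigma\kappa$. Then $\operatorname{osc}(c(\sigma)-\sigma\omega)\le\sigma$, and the envelope $V$ of the vectors $x(c(\sigma))$ satisfies

$$V(S)\le1+\min\{B,A/\tau\},$$

where $A/0=\infty$.

*Proof.* The first claim is clear. Let $z=x(\tau\kappa;S)$ and $z'=x((\tau+L)\kappa;S)$. Since $0\le\kappa_j\le B$, we have $\kappa\cdot(z-z')\le B$. By Lemma 2.2(3),

$$\tau\,\kappa\cdot(z-z')\le\operatorname{Ent}(z)-\operatorname{Ent}(z')\le A.$$

Apply Lemma 4.3 and let $L\to\infty$. ■

### C. Combining the Cells

**Theorem 4.6:** There are cost vectors $c(\tau)$, $\tau\in J$, with $\operatorname{osc}(c(\tau)-\tau\omega)\le1+\tau$, whose envelope $V=\sup_{\tau\in J}x(c(\tau))$ satisfies

$$V(S)\le(4+32\mu)\,g(S)\qquad\forall S\subseteq E.$$

Consequently, with $C=e^2(4+32\mu)$, some $y\in\Omega'$ is $C$-universal on $I$. For every $\theta\in I$ with $\theta\ge1$, the same $y$ gives every user at least a $1/C$ fraction of its θ-fair rate.

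*Proof.* The consequence follows from Lemmas 2.1 and 2.5, with $y=a\vee(V/(4+32\mu))$. We construct the cost vectors in three cases.

Case 1: $\mu=A$. Take $c(\tau)=\tau\omega$, and use Theorem 3.1 with $H_n\le1+A$.

Case 2: $\mu=B$. Use Lemma 4.5 on the half-line starting at $0$.

Case 3: $\mu=\sqrt\Lambda$. Define

$$\delta(\tau)=\mu(1+\tau)\Big(\frac1B+\frac\tau A\Big),\qquad \tau_0=\inf J,\qquad\tau_{k+1}=\tau_k+\delta(\tau_k).$$

Let $K$ be the least index with $\tau_K\ge\min\{\sup J,A/\mu\}$. Then $J$ is covered by the cells $[\tau_k,\tau_{k+1}]$, $0\le k<K$, and the half-line $[A/\mu,\infty)$. For each $\tau\in J$, choose a piece containing it, and take $c(\tau)$ from Lemma 4.4 or Lemma 4.5 accordingly.

We first count the cells. Substituting $\theta=1/\tau$ in (1) gives

$$\int_J\frac{d\tau}{\delta(\tau)}=\frac\Lambda\mu=\mu.$$

For $k<K$ we have $\tau_k\le A/\mu$. Since also $\mu\le A$ and $\mu\le B$,

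$$\frac{\delta(\tau_{k+1})}{\delta(\tau_k)}=\Big(1+\frac\mu B+\frac{\mu\tau_k}A\Big)\Big(1+\frac\mu A+\frac{\mu\tau_k}A\Big)\le9.$$

As $\delta$ is increasing, the integral of $1/\delta$ over each cell is at least $1/9$. All cells but the last lie in the closure of $J$. Therefore $K\le1+9\mu$.

Next we add up the envelopes. In the $k$-th cell, the parameter $D$ of Lemma 4.4 satisfies $1/D=\mu(1/B+\tau_k/A)$. Moreover $\tau_k+2\delta(\tau_k)\le\tau_{k+2}$. By Lemmas 4.4 and 4.1, the envelope of this cell has total on $S$ at most

$$3+\mu\big(\Phi(\tau_k)-\Phi(\tau_{k+2})\big).$$

These bounds sum to at most $3K+4\mu$, because $0\le\Phi\le2$. By Lemma 4.5, the half-line contributes at most $1+\mu$. Thus

$$V(S)\le3(1+9\mu)+4\mu+1+\mu=4+32\mu.\qquad■$$

### D. Computing the Allocation

We count real arithmetic and evaluations of the rank, exponential, logarithm and floor functions at unit cost.

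**Theorem 4.7:** If $r$ is generalized symmetric, then an allocation with the guarantees of Theorem 4.6 for $C=e^6(5+32\mu)$ can be computed in time

$$O\big(n^2(1+\ln W)\ln(2+\ln n)\big).$$

*Proof.* Cut $J\cap(0,1+A]$ at the points where $1+\tau$ is a power of $1+1/(1+B)$. This gives $O((1+B)\ln(2+A))$ pieces. Choose one point $\tau'$ in each piece. By Lemma 2.2(4), the vector $x(c(\tau'))$ is a fair allocation, so one call to the algorithm of [20] computes it in $O(n^2)$ time. For every $\tau$ in the same piece,

$$\operatorname{osc}(c(\tau')-\tau\omega)\le1+\tau'+B|\tau-\tau'|\le3(1+\tau).$$

Hence Lemma 2.5 applies with $k=3$.

For $\tau>1+A$ we use the greedy base $\gamma_j=g([j])-g([j-1])$. Here $\theta<1$. For every base $x$ and every $k$, Hölder's inequality and the subadditivity of $t^{1-\theta}$ give

$$\sum_{j\le k}x_j^{1-\theta}\le k^\theta g([k])^{1-\theta}\le n^\theta\sum_{j\le k}\gamma_j^{1-\theta}.$$

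The weights are non-increasing, so summation by parts yields

$$M_\theta(x)\le n^{1/(\tau-1)}M_\theta(\gamma)\le e\,M_\theta(\gamma).$$

To compute $\gamma$, note from (3) that $g([j])=b([j])+\min_T\{r(T)-v(T)\}$, where $v$ equals $b$ on $[j]$ and $a$ elsewhere. The minimum is attained at a prefix in the decreasing order of $v_i/p_i$ [20, Theorem 2.3]. Merging two presorted lists produces this order in linear time, so $\gamma$ costs $O(n^2)$ in total.

Let $V'$ be the coordinatewise maximum of $\gamma$ and the computed vectors. By Theorem 4.6, $V'(S)\le(5+32\mu)g(S)$ for all $S$. Output $a\vee(V'/(5+32\mu))$. ■

## V. Matching Lower Bounds

The lower bounds are proved on the simplex $\Delta=\{x\ge0:x(E)\le1\}$ and then transferred to a Gaussian channel. Give every user the same signal to noise ratio $p$, and set $a=0$ and $b_j=\ln(1+p)$, so that the box excludes nothing. Then

$$\ln(1+p)\,\Delta\subseteq\Omega'\subseteq\ln(1+np)\,\Delta.$$

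By homogeneity, a lower bound on $\Delta$ carries over to $\Omega'$ with a loss of the factor $\ln(1+np)/\ln(1+p)$. This factor is at most 2 for $p=n$, and tends to 1 as $p\to\infty$.

On $\Delta$, the θ-fair allocation $P$ is proportional to $(w_j^{1/\theta})_j$. Hence

$$\frac{M_\theta(y)}{M_\theta(P)}=\Big(\sum_jP_j^\theta y_j^{1-\theta}\Big)^{1/(1-\theta)}. \tag{7}$$

This is the power mean of order $1-\theta$ of the numbers $y_j/P_j$ with weights $P_j$, and in this form it is also valid at $\theta=1$.

### A. The General Bound

**Theorem 5.1:** If $\mu\ge20$, there is a Gaussian channel with at most $n$ users and weight ratio at most $W$ in which every $C$-universal allocation on $I$ has $C\ge\lfloor\mu/20\rfloor/54$.

*Proof.* Let $K=\lfloor\mu/20\rfloor$. We construct $K$ values of θ and $K$ groups of users, so that the fair allocation for each value concentrates on a different group.

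*The values of θ.* Choose $\theta_1\in I$ such that the part of the integral (1) below $\theta_1$ is at most $\mu$. Put

$$\theta_{k+1}=\theta_k+\mu(1+\theta_k)(1/A+\theta_k/B).$$

The integrand in (1) is decreasing, so its integral over each $[\theta_k,\theta_{k+1}]$ is at most $\mu$. The integrand is at most $B/\theta^2$, so its integral over $[B/\mu,\infty)$ is also at most $\mu$. If $\theta_K\notin I$ or $\theta_K>B/\mu$, we would get $\Lambda\le(K+1)\mu<\mu^2$, contrary to the definition of $\mu$. Thus $\theta_1,\dots,\theta_K$ lie in $I\cap(0,B/\mu]$.

*The groups.* For $1\le l<K$, define

$$\nu_l=\frac{1+\theta_l}{\theta_{l+1}-\theta_l},\qquad\alpha_l=\ln\big\lceil e^{3+6\nu_l}\big\rceil,\qquad\beta_l=\theta_l(\alpha_l+3)+3.$$

Group $G_1$ consists of one user of weight 1. Group $G_{l+1}$ has $e^{\alpha_l}$ times as many users as $G_l$, and their common weight is $e^{-\beta_l}$ times that in $G_l$.

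We have $\nu_l\le A/\mu$ and $\theta_l\nu_l\le B/\mu$. Therefore

$$\alpha_l\le4+6\nu_l\le10A/\mu,\qquad \beta_l\le7\theta_l+6\theta_l\nu_l+3\le16B/\mu.$$

So there are at most $2e^{A/2}\le n$ users, and the weight ratio is at most $e^B=W$.

*Concentration.* Fix $k$, and let $Q_l$ be the total rate of $G_l$ in the $\theta_k$-fair allocation on $\Delta$. Then $\ln(Q_{l+1}/Q_l)=\alpha_l-\beta_l/\theta_k$.

For $l\ge k$ we have $\beta_l\ge\theta_k(\alpha_l+3)+3$, so this logarithm is at most $-3(1+1/\theta_k)$. For $l<k$, the inequality $\alpha_l-3\ge6\nu_l$ gives

$$\theta_k(\alpha_l-3)\ge\theta_{l+1}(\alpha_l-3)\ge\theta_l(\alpha_l-3)+6(1+\theta_l)=\beta_l+3,$$

so the logarithm is at least $3(1+1/\theta_k)$. Since $Q_k\le1$, it follows that

$$Q_l\le e^{-3(1+1/\theta_k)|l-k|}\qquad\text{for all }l. \tag{8}$$

*No allocation serves all groups.* Let $y\in\Delta$. Since $\sum_k\sum_l2^{-|l-k|}y(G_l)\le3$, there is an index $k$ such that

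$$y(G_l)\le(3/K)\,2^{|l-k|}\qquad\text{for all }l.$$

For this $k$, let $s=\min\{\theta_k,1/2\}$. Then $s(1+1/\theta_k)\ge1/2$, and (8) gives $Q_l^s\le4^{-|l-k|}$.

Power means increase with their order, so the ratio (7) at $\theta_k$ is at most the corresponding mean of order $1-s$. By Hölder's inequality within each group, that mean is at most

$$\Big(\sum_lQ_l^s\,y(G_l)^{1-s}\Big)^{1/(1-s)}\le\frac3K\Big(\sum_l2^{-|l-k|}\Big)^{1/(1-s)}\le\frac{27}K.$$

Transferring to the Gaussian channel with $p=n$ proves the theorem. ■

Since $\rho\ge1$ always, Theorems 4.6 and 5.1 together give the main result.

**Theorem 5.2:** For all $n\ge2$, all $1<W<\infty$ and every interval $I\subseteq(0,\infty)$ of positive length, $\rho(n,W,I)=\Theta(1+\mu)$ with absolute constants. The same holds if only Gaussian channels are allowed.

The first four rows of the table follow by evaluating (1). Where a parameter is unrestricted, let $A$ or $B$ tend to infinity and use monotone convergence.

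### B. Unrestricted Weights

**Theorem 5.3:** The supremum of $\rho(n,W,(0,\infty))$ over $W$ is exactly $H_n$, even if only Gaussian channels are allowed.

*Proof.* The upper bound is Theorem 3.1. For the lower bound, take $n$ users on $\Delta$ with weights $w_j$ proportional to $\exp(-N^j)$ and summing to 1. Let $\theta_k=N^{k+1/2}$ for $k\in[n]$, and let $N\to\infty$.

Then $w_j^{1/\theta_k}$ tends to 1 for $j\le k$ and to 0 for $j>k$. So the optimal value at $\theta_k$ satisfies

$$\Big(\sum_jw_j^{1/\theta_k}\Big)^{\theta_k/(1-\theta_k)}\longrightarrow\frac1k.$$

On the other hand, $M_{\theta_k}(y)\le w_k^{1/(1-\theta_k)}y_k=(1+o(1))y_k$. A $C$-universal $y$ therefore has $y_k\ge(1-o(1))/(kC)$ for every $k$. Summing over $k$ gives $C\ge(1-o(1))H_n$. Transfer this to the Gaussian channel with $p\to\infty$. ■

We remark that these bounds fail for a time-sharing region $\{x\ge0:\sum_jx_j/q_j\le1\}$ with unequal speeds $q_j$. In terms of the time shares $t_j=x_j/q_j$, formula (7) still holds, with $P_j$ proportional to $(w_jq_j)^\tau/q_j$.

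Choose distinct $\tau_1,\dots,\tau_n\in J\setminus\{1\}$, and set $q_j=e^{N\tau_j^2}$ and $w_jq_j=e^{2N\tau_j}$. Then $P_j$ is proportional to $e^{-N(\tau-\tau_j)^2}$. As $N\to\infty$, the ratio (7) at $\tau_k$ is at most $t_k+o(1)$, uniformly in $t$. Some $t_k$ is at most $1/n$. Hence, with unrestricted weights and speeds, the price is $n$ on every $I$, and equal time shares attain it.

## VI. Conclusion

Over a polymatroid with box constraints, the worst-case cost of serving a whole range of fairness parameters with one allocation is $\Theta(1+\min\{\ln n,\ln W,\sqrt\Lambda\})$. For a polynomial weight ratio and all θ, this is $\Theta(\sqrt{\ln n})$. For unrestricted weights and all θ, it is exactly $H_n$. The Gaussian channel is a worst case up to constants.

We have not optimized the constants in the general bound, and for moderate $n$ Theorems 3.1 and 4.2 give better numerical guarantees. The sharp constant in the square-root law remains open. So does the question of whether the factor $\ln W$ can be removed from the running time.
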